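\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.15in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\HH}{\mathbb H}
\newcommand{\EE}{\mathbb E}
\newcommand{\cE}{\mathcal E}
\newcommand{\cD}{\mathcal D}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\dE}{\frac{\delta E}{\delta\rho_t}}

\title[Accelerated information gradient flows by a minimum principle]
{Convergence of accelerated information gradient flows by a minimum principle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a short proof of the theorem of Wang and Li that accelerated information
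gradient flows converge at the rate $O(e^{-\sqrt\beta t})$ for $\beta$-strongly
convex objectives and $O(t^{-2})$ for convex objectives. One argument covers both
rates, under both the Fisher-Rao and the Wasserstein metric, with the original
constants. Earlier proofs differentiate in time either the optimal transport map or
the distance to the minimizer. We differentiate neither. Instead, we minimize a scalar
function of time and apply the Euclidean Lyapunov estimate at the minimum point.
\end{abstract}

\maketitle

\section{Introduction}

Sampling from a target density $\rho^*$ can be posed as the minimization of a
functional $E$, such as the Kullback-Leibler (KL) divergence, over probability
densities. Once a metric on densities is chosen, one can add momentum to the gradient
flow of $E$, as Nesterov's method does in Euclidean space. This gives the Accelerated
Information Gradient (AIG) flows of Wang and Li \cite{WL}. Their main theorem says that
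the Euclidean rates of \cite{SBC,WRJ} persist under the Fisher-Rao and Wasserstein
metrics.

The Euclidean proof takes a few lines, because it compares the trajectory with a fixed
point. In probability space, convexity is available only along the geodesic from
$\rho_t$ to $\rho^*$, and this geodesic changes with $t$. Existing proofs spend most of
their effort on controlling that change. This suggests a question: \textit{can the
rates be proved without following the geodesic in time?}

Taghvaei and Mehta \cite{TM} obtain the Wasserstein rate $O(t^{-2})$ by assuming that
the term created by the moving transport map vanishes. Wang and Li \cite{WL}
differentiate the map and show that this term has a favorable sign. They make a separate
calculation for the Fisher-Rao metric. Carrillo, Choi and Tse \cite{CCT} estimate the
second time derivative of the squared Wasserstein distance along damped Euler flows.
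Chen, Li, Tse and Wright \cite{CLTW} take this route to prove both Wasserstein rates,
for more general flows in phase space and without smooth transport maps. These two
papers are the closest to ours. On Riemannian manifolds, Alimisis et al.\ \cite{AOBL}
use a Hessian bound for the squared distance. Tang, Li and Gangbo \cite{TLG} transfer
Euclidean proofs directly, through a convex lift of $E$ to a Hilbert space. They require
$E$ to be finite and differentiable on all measures with finite second moment, which
excludes the KL divergence. Ushiyama et al.\ \cite{UFFFI} include the entropy by
designing different, proximal, dynamics.

In this paper, we answer the question positively. Up to a weight, the Euclidean Lyapunov
function has a primitive in which the target appears only through its distance to the
trajectory. This primitive makes sense in probability space. We perturb it and minimize
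it over a time interval. The geodesic to $\rho^*$ is then needed only at the minimum
point, where the Euclidean calculation applies unchanged. The ingredients are classical.
The Lyapunov function is that of \cite{SBC,WRJ}. Bounding the Wasserstein distance by a
frozen coupling is standard, see \cite[Section 7.3]{AGS} and \cite{CCT}. Replacing a
distance by a smooth upper barrier at an extremum is Calabi's device \cite{Cal}. Our
contribution is to apply this device to the primitive, which removes the differential
calculus of transport maps and distances from the proof.

Section \ref{sec:review} recalls the Euclidean calculation and the two metrics. Section
\ref{sec:flow} writes the AIG flows as curves in Hilbert space, and Section
\ref{sec:rate} proves the rates. The appendices contain the short verifications for each
metric and a comparison with earlier proofs.

\section{Reviews}\label{sec:review}

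\subsection{Accelerated flows in Hilbert space}
Let $\beta\ge0$ and $\omega=\sqrt\beta$. To treat both rates together, set
\begin{equation}\label{eq:param}
(\alpha_t,b_t)=
\begin{cases}
(2\omega,\ 1/\omega),&\beta>0,\\
(3/t,\ t/2),&\beta=0,
\end{cases}
\qquad a_t=e^{\omega t}b_t^2 .
\end{equation}
In both cases $1+\dot b_t-\alpha_tb_t=-\omega b_t$, $\dot a_t=e^{\omega t}b_t$ and
$\omega=\beta b_t$.

Let $X_t,V_t,g_t$ lie in a real Hilbert space $\HH$, and let $E_t\in\R$. Suppose that
$X_t,V_t,E_t$ are continuous for $t\ge0$ and differentiable for $t>0$, with
\begin{equation}\label{eq:ode}
\dot X_t=V_t,\qquad \dot V_t=-\alpha_tV_t-g_t,\qquad \dot E_t=\la g_t,V_t\ra,
\qquad V_0=0.
\end{equation}
Nesterov's flow for a function $f$ is the case $E_t=f(X_t)-\min f$, $g_t=\nabla f(X_t)$.
For a fixed $Y\in\HH$, the usual Lyapunov function is
\[
\cE_Y(t)=\frac{e^{\omega t}}2\|Z_t\|^2+a_tE_t,\qquad Z_t=X_t-Y+b_tV_t .
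\]
Since $\dot Z_t=-b_t(\omega V_t+g_t)$, we have for $t>0$
\begin{equation}\label{eq:der}
\begin{aligned}
e^{-\omega t}\dot\cE_Y(t)
&=\frac\omega2\|Z_t\|^2-b_t\la Z_t,\omega V_t+g_t\ra+b_tE_t+b_t^2\la g_t,V_t\ra\\
&=b_t\Big(E_t+\la g_t,Y-X_t\ra+\frac\beta2\|Y-X_t\|^2\Big)
  -\frac{\omega b_t^2}2\|V_t\|^2 .
\end{aligned}
\end{equation}

\subsection{Two metrics in probability space}
We consider probability densities on a region $\Omega\subset\R^n$, and write $\cD$ for
the distance induced by the metric in use.

\begin{example}[Fisher-Rao metric]\label{ex:F}
A tangent vector $\sigma$ at $\rho$ has squared length $\int\sigma^2/\rho\,dx$. The map
$\rho\mapsto2\sqrt\rho$ sends $\sigma$ to $\sigma/\sqrt\rho$, so it is an isometric
embedding into the sphere of radius $2$ in $L^2(\Omega)$. The shorter great-circle arc
between two nonnegative functions consists of nonnegative functions. These arcs are
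therefore the minimizing geodesics, and $\cD$ is their length.
\end{example}

\begin{example}[Wasserstein metric]\label{ex:W}
For densities $\mu,\nu$ with finite second moments, $\cD(\mu,\nu)^2$ is the infimum of
$\EE|X-Y|^2$ over random variables $X\sim\mu$ and $Y\sim\nu$. By Brenier's theorem
\cite[Theorem 2.12]{Vil}, it is attained by $Y=T(X)$ for a measurable map $T$. The
minimizing geodesic is $((1-r)\Id+rT)\#\mu$, $0\le r\le1$. As in \cite{WL}, these curves
are understood to stay in $\Omega$, which is automatic if $\Omega$ is convex.
\end{example}

\section{AIG flows as curves in Hilbert space}\label{sec:flow}

The flows of \cite{WL} start from a density $\rho_0$ and the momentum $\Phi_0=0$.
With $\EE_\rho[\Phi]=\int\Phi\rho\,dx$, the Fisher-Rao flow is
\begin{equation}\label{eq:F}\tag{F-AIG}
\partial_t\rho_t=(\Phi_t-\EE_{\rho_t}[\Phi_t])\rho_t,\qquad
\partial_t\Phi_t+\alpha_t\Phi_t+\frac12\Phi_t^2-\EE_{\rho_t}[\Phi_t]\Phi_t+\dE=0,
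\end{equation}
and the Wasserstein flow is
\begin{equation}\label{eq:W}\tag{W-AIG}
\partial_t\rho_t+\nabla\cdot(\rho_t\nabla\Phi_t)=0,\qquad
\partial_t\Phi_t+\alpha_t\Phi_t+\frac12|\nabla\Phi_t|^2+\dE=0.
\end{equation}
Let $\rho^*$ minimize $E$. Throughout, we write
\[
E_t=E(\rho_t)-E(\rho^*),\qquad d_t=\cD(\rho_t,\rho^*).
\]

The theorem concerns a given solution in the smooth setting of \cite{WL}, whose
conventions we make explicit. The solution is classical. One may differentiate under the
integral sign and integrate by parts without boundary terms. The first variation
$\delta E/\delta\rho$ gives the derivative of $E$ along the flow and along geodesics. The
metric norms of $\partial_t\rho_t$ and of the gradient of $E$ at $\rho_t$ are finite and
continuous in $t$. In the Wasserstein case, $\rho_0$ and $\rho^*$ have finite second
moments.

\begin{example}[Square-root form of \eqref{eq:F}]\label{ex:Flift}
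Write $\overline f=f-\EE_{\rho_t}[f]$. Take $\HH=L^2(\Omega)$ and
\[
X_t=2\sqrt{\rho_t},\qquad V_t=\sqrt{\rho_t}\;\overline{\Phi_t},\qquad
g_t=\sqrt{\rho_t}\;\overline{\delta E/\delta\rho_t}+\tfrac14\|V_t\|^2X_t .
\]
The first term of $g_t$ is the gradient of $E$ on the sphere. The second is normal to the
sphere. Hence $\la g_t,u\ra$ is the derivative of $E$ in any tangent direction
$u\perp X_t$.
\end{example}

\begin{example}[Particle form of \eqref{eq:W}]\label{ex:Wlift}
Take $\HH=L^2(\rho_0;\R^n)$. Let $X_t$ be the flow map of $\nabla\Phi_t$ with $X_0=\Id$,
so that $X_t\#\rho_0=\rho_t$, and set
\[
V_t=\nabla\Phi_t\circ X_t,\qquad g_t=\Big(\nabla\dE\Big)\circ X_t .
\]
\end{example}

\begin{proposition}\label{prop:lift}
In both examples, \eqref{eq:ode} holds and $d_t$ is continuous.
\end{proposition}

This is a change of variables, carried out in Appendix \ref{app:lift}. It remains to
recall the hypothesis on $E$.

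\begin{definition}[Convexity]
The functional $E$ is $\beta$-strongly convex if $\operatorname{Hess}E\ge\beta$ in the
given metric. That is, the second derivative of $E$ along a geodesic is at least $\beta$
times the squared speed. It is convex if this holds with $\beta=0$.
\end{definition}

Let $(\gamma_r)_{0\le r\le1}$ be the minimizing geodesic from $\rho_t$ to $\rho^*$. Its
speed is $d_t$, so Taylor's formula gives
\begin{equation}\label{eq:cvx}
E_t+\frac{d}{dr}\Big|_{r=0}E(\gamma_r)+\frac\beta2d_t^2\le0 .
\end{equation}
We use convexity only through \eqref{eq:cvx}.

\section{Convergence rate analysis}\label{sec:rate}

\begin{theorem}[{\cite[Theorem 1]{WL}}]\label{thm:main}
Let $\rho_t$ solve \eqref{eq:F} or \eqref{eq:W}. If $E$ is $\beta$-strongly convex in the
corresponding metric, with $\beta>0$, and $\alpha_t=2\sqrt\beta$, then
\[
E(\rho_t)-E(\rho^*)\le
\Big(E(\rho_0)-E(\rho^*)+\frac\beta2\cD(\rho_0,\rho^*)^2\Big)e^{-\sqrt\beta t}.
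\]
If $E$ is convex and $\alpha_t=3/t$, then
\[
E(\rho_t)-E(\rho^*)\le\frac{2\,\cD(\rho_0,\rho^*)^2}{t^2}.
\]
\end{theorem}

\begin{remark}
Wang and Li normalize $E(\rho^*)=0$. The constants above are exactly those given by their
Lyapunov functions at time $0$.
\end{remark}

The geometry enters through one lemma. It says that, near any given time, a fixed point
of $\HH$ can stand in for $\rho^*$.

\begin{lemma}\label{lem:Y}
Under the hypotheses of Theorem \ref{thm:main}, for each $t\ge0$ there is $Y\in\HH$ with
\begin{gather}
d_t=\|X_t-Y\|,\qquad d_s^2\le\|X_s-Y\|^2+o\big((s-t)^2\big)\quad\text{as }s\to t,
\label{eq:touch}\\
E_t+\la g_t,Y-X_t\ra+\frac\beta2\|Y-X_t\|^2\le0 .\label{eq:aim}
\end{gather}
\end{lemma}

For both metrics, $Y-X_t$ is the initial velocity of the geodesic to $\rho^*$, and
\eqref{eq:aim} restates \eqref{eq:cvx}. For the Wasserstein metric, \eqref{eq:touch}
holds because every coupling bounds the distance. For the Fisher-Rao metric, it comes
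from $|\sin r|\le r$. Appendix \ref{app:Y} gives the details.

By \eqref{eq:der} and \eqref{eq:aim}, we have $\dot\cE_Y(t)\le0$ at the time $t$ for
which $Y$ was chosen. The next proposition shows that one well-chosen time is enough.

\begin{proposition}[Minimum principle]\label{prop:min}
Assume \eqref{eq:param} and \eqref{eq:ode}. Let $d_t$ be a continuous function such that,
for each $t\ge0$, some $Y\in\HH$ satisfies \eqref{eq:touch} and \eqref{eq:aim}. Then
\[
a_\tau E_\tau\le C:=\tfrac12d_0^2+a_0E_0\qquad\text{for all }\tau>0.
\]
\end{proposition}

\begin{proof}
Let $H_s=\frac12\|V_s\|^2+E_s$. Expanding the square in $\cE_Y$ gives, for every fixed $Y$,
\begin{equation}\label{eq:prim}
b_s\,\cE_Y(s)=\frac{d}{ds}\Big(\frac{a_s}2\|X_s-Y\|^2\Big)+a_sb_sH_s .
\end{equation}
Fix $\varepsilon>0$ and put $c(s)=C+\varepsilon(1+s)$. The continuous function
\[
F(s)=\frac{a_s}2d_s^2+\int_0^sb_r\big(a_rH_r-c(r)\big)\,dr
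\]
attains its minimum over $[0,\tau]$ at some $t$. Choose $Y$ for this $t$, and let
$\varphi=\cE_Y-c$. By \eqref{eq:touch} and \eqref{eq:prim}, as $s\to t$ in $[0,\tau]$,
\begin{equation}\label{eq:key}
0\le F(s)-F(t)\le\int_t^sb_r\varphi(r)\,dr+o\big((s-t)^2\big).
\end{equation}

If $t=0$, then $\varphi(0)=-\varepsilon$, because $V_0=0$. Since $b_r\ge r/2$ for small
$r$, the integral is at most $-\varepsilon s^2/8$ for small $s$. This contradicts
\eqref{eq:key}. Thus $t>0$ and $b_t>0$, and letting $s\uparrow t$ in \eqref{eq:key} gives
$\varphi(t)\le0$.

By \eqref{eq:der} and \eqref{eq:aim}, we also have $\dot\varphi(t)\le-\varepsilon$. So the
integral is at most $-\varepsilon b_t(s-t)^2/4$ for $s$ slightly larger than $t$. This
contradicts \eqref{eq:key} unless $t=\tau$. Hence $\varphi(\tau)\le0$, and
\[
a_\tau E_\tau\le\cE_Y(\tau)\le C+\varepsilon(1+\tau).
\]
Now let $\varepsilon\to0$.
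\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Proposition \ref{prop:lift} and Lemma \ref{lem:Y} supply the hypotheses of Proposition
\ref{prop:min}. Substitute $a_t=e^{\sqrt\beta t}/\beta$ if $\beta>0$, and $a_t=t^2/4$ if
$\beta=0$.
\end{proof}

\begin{remark}
Proposition \ref{prop:min} also applies to Nesterov's flow for $f\in C^1(\R^n)$ with an
arbitrary nonempty set $M$ of minimizers. Take $d_t=\operatorname{dist}(X_t,M)$, and let
$Y$ be a point of $M$ nearest to $X_t$. Then \eqref{eq:touch} is automatic, and
\eqref{eq:aim} is the strong aiming condition of Gupta and Wojtowytsch. Under that
condition, the estimate of \cite[Theorem 6]{GW} therefore needs no smoothness of $M$ or
of the projection onto it. This includes the case of convex $M$, conjectured in
\cite[Remark 9]{GW}.
\end{remark}

\section{Conclusion}

The four estimates of Wang and Li follow from the Euclidean identity \eqref{eq:der},
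applied at the minimum point of one scalar function. The curvature of probability space
enters only through the one-sided bound \eqref{eq:touch}. We have not addressed the
existence of solutions, or the Kalman-Wasserstein and Stein flows, for which \cite{WL}
states no rate. It would be interesting to know whether those metrics admit a substitute
for \eqref{eq:touch}.

\begin{thebibliography}{99}

\bibitem{AOBL} F. Alimisis, A. Orvieto, G. B\'ecigneul and A. Lucchi.
A continuous-time perspective for modeling acceleration in Riemannian optimization.
\emph{AISTATS}, 2020. arXiv:1910.10782.

\bibitem{AGS} L. Ambrosio, N. Gigli and G. Savar\'e.
\emph{Gradient Flows in Metric Spaces and in the Space of Probability Measures}.
Second edition, Birkh\"auser, 2008.

\bibitem{Cal} E. Calabi.
An extension of E. Hopf's maximum principle with an application to Riemannian geometry.
\emph{Duke Math. J.} 25 (1958), 45--56.

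\bibitem{CCT} J. A. Carrillo, Y.-P. Choi and O. Tse.
Convergence to equilibrium in Wasserstein distance for damped Euler equations with
interaction forces. \emph{Comm. Math. Phys.} 365 (2019), 329--361. arXiv:1712.05923.

\bibitem{CLTW} S. Chen, Q. Li, O. Tse and S. J. Wright.
Accelerating optimization over the space of probability measures.
\emph{J. Mach. Learn. Res.} 26 (2025). arXiv:2310.04006.

\bibitem{GW} K. Gupta and S. Wojtowytsch.
Nesterov acceleration in benignly non-convex landscapes. arXiv:2410.08395, 2024.

\bibitem{SBC} W. Su, S. Boyd and E. J. Cand\`es.
A differential equation for modeling Nesterov's accelerated gradient method: theory and
insights. \emph{J. Mach. Learn. Res.} 17 (2016).

\bibitem{TM} A. Taghvaei and P. G. Mehta.
Accelerated flow for probability distributions. \emph{ICML}, 2019. arXiv:1901.03317.

\bibitem{TLG} J. Tang, Q. Li and W. Gangbo.
Nesterov acceleration in optimizing over probability measures. arXiv:2607.23008, 2026.

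\bibitem{UFFFI} K. Ushiyama, Y. Feng, K. Fujii, Y. Fujimoto and N. Isobe.
Wasserstein accelerated proximal gradient algorithms. arXiv:2611.03524, 2026.

\bibitem{Vil} C. Villani.
\emph{Topics in Optimal Transportation}. American Mathematical Society, 2003.

\bibitem{WL} Y. Wang and W. Li.
Accelerated information gradient flow. \emph{J. Sci. Comput.} 90 (2022).
arXiv:1909.02102.

\bibitem{WRJ} A. C. Wilson, B. Recht and M. I. Jordan.
A Lyapunov analysis of accelerated methods in optimization.
\emph{J. Mach. Learn. Res.} 22 (2021).

\end{thebibliography}

\appendix

\section{Derivation of the Hilbert space formulations}\label{app:lift}

Here we prove Proposition \ref{prop:lift}. Both changes of variables are standard and
also appear in \cite{WL}.

\subsection{Fisher-Rao flow}
The first equation of \eqref{eq:F} gives $\partial_tX_t=V_t$. After completing the square,
the second reads
\[
\partial_t\overline{\Phi_t}+\tfrac12\overline{\Phi_t}^{\,2}+\alpha_t\overline{\Phi_t}
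+\overline{\delta E/\delta\rho_t}=k_t,
\]
where $k_t$ is constant in space. Differentiating $\EE_{\rho_t}[\overline{\Phi_t}]=0$ gives
$\EE_{\rho_t}[\partial_t\overline{\Phi_t}]=-\|V_t\|^2$. Taking means therefore shows that
$k_t=-\frac12\|V_t\|^2$, and
\[
\partial_tV_t=\sqrt{\rho_t}\,\big(\partial_t\overline{\Phi_t}
+\tfrac12\overline{\Phi_t}^{\,2}\big)=-\alpha_tV_t-g_t .
\]
Since $V_t\perp X_t$, we also have $\dot E_t=\la g_t,V_t\ra$.

\subsection{Wasserstein flow}
We use the method of characteristics \cite[Proposition 8.1.8]{AGS}. Let a weakly continuous
curve of probability densities solve $\partial_t\rho_t+\nabla\cdot(\rho_tv_t)=0$ on
$[0,\tau]$. Suppose that $v_t$ is locally bounded and locally Lipschitz, uniformly in $t$,
and that $\int_0^\tau\!\int|v_t|\rho_t\,dx\,dt<\infty$. Then the flow $X_t$ of $v_t$ exists
on $[0,\tau]$ from $\rho_0$-almost every point, and $X_t\#\rho_0=\rho_t$.

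This applies to $v_t=\nabla\Phi_t$. The gradient of the second equation of \eqref{eq:W} gives
\[
\partial_tV_t=\big(\partial_t\nabla\Phi_t+\nabla^2\Phi_t\nabla\Phi_t\big)\circ X_t
=-\alpha_tV_t-g_t,
\]
and the first equation gives
$\dot E_t=\int\nabla\dE\cdot\nabla\Phi_t\,\rho_t\,dx=\la g_t,V_t\ra$.

\subsection{Continuity}
In both cases, $V_t$ and $g_t$ are continuous in $t$ at almost every point, and their norms
are continuous. Almost everywhere convergence together with convergence of norms implies
convergence in $L^2$, so they are continuous in $\HH$. Integrating the pointwise equations
in time shows that \eqref{eq:ode} holds in $\HH$. Finally, for $s\le t$,
\begin{equation}\label{eq:lip}
|d_t-d_s|\le\cD(\rho_s,\rho_t)\le\int_s^t\|V_r\|\,dr,
\end{equation}
by the descriptions of $\cD$ in Examples \ref{ex:F} and \ref{ex:W}. \qed

\section{Proof of Lemma \ref{lem:Y}}\label{app:Y}

\subsection{Under the Wasserstein metric}
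Let $T$ be the optimal map from $\rho_t$ to $\rho^*$, and put $Y=T\circ X_t$. For every $s$,
the pair $(X_s,Y)$ couples $\rho_s$ with $\rho^*$. So $d_s\le\|X_s-Y\|$, with equality at
$s=t$. This gives \eqref{eq:touch}. Moreover,
\[
\la g_t,Y-X_t\ra=\int\nabla\dE\cdot(T-\Id)\,\rho_t\,dx=\frac d{dr}\Big|_{r=0}E(\gamma_r),
\]
so \eqref{eq:aim} is \eqref{eq:cvx}. \qed

\subsection{Under the Fisher-Rao metric}
The exponential map of the sphere at $X_t$ is
\[
\exp(u)=(\cos r)X_t+\frac{\sin r}{r}\,u,\qquad u\perp X_t,\quad r=\|u\|/2 .
\]
Write $2\sqrt{\rho^*}=\exp(\ell)$ with $\|\ell\|=d_t$, and put $Y=X_t+\ell$. Since $\ell$ is
the initial velocity of the geodesic to $\rho^*$, \eqref{eq:aim} is again \eqref{eq:cvx}.

The differential of $\exp$ preserves length in the radial direction. It multiplies vectors
orthogonal to $u$ by $(\sin r)/r$, and keeps them orthogonal to the image of the radial
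direction. So $\exp$ does not increase the length of curves.

Write $X_s=\exp(u_s)$ with $\|u_s\|=\cD(\rho_s,\rho_t)$, which is $O(|s-t|)$ by
\eqref{eq:lip}. Since $(\sin r)/r=1+O(r^2)$, the orthogonal projection of $X_s-Y$ onto
$X_t^\perp$ equals $u_s-\ell+O(|s-t|^3)$. Applying $\exp$ to the segment from $u_s$ to
$\ell$, we obtain
\[
d_s\le\|u_s-\ell\|\le\|X_s-Y\|+O(|s-t|^3).
\]
Squaring gives \eqref{eq:touch}. \qed

\section{Comparison with earlier proofs}

The proof in \cite{WL} differentiates the optimal map $T_t$ in space and time, and its
inverse in time. It controls the terms containing $\partial_tT_t$ by a divergence-free
decomposition and the positivity of $\nabla T_t$. A further lemma differentiates the
inverse exponential map of the Fisher-Rao metric, and four Lyapunov computations follow.
None of these derivatives occurs above, and the four computations reduce to \eqref{eq:der}.

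The approach of \cite{CCT}, on which \cite{CLTW} builds, uses the same coupling bound
$d_s\le\|X_s-Y\|$ as we do. Its Lyapunov function contains $\frac{d}{dt}d_t^2$, so it also
needs the differentiation formula for the Wasserstein distance \cite[Proposition 2]{CCT}.
That formula requires a matching lower bound on $d_s$. One then sums second differences over
a partition, and passes to the limit in integrals against the varying optimal plans
\cite[Theorem 1]{CCT}. In Proposition \ref{prop:min}, the only lower bound is
$F(s)\ge F(t)$, which holds by the choice of $t$. Optimal plans at different times are
never compared, so their uniqueness, stability and measurability in time play no role.

\end{document}
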